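# Bounding the basic solutions of a real linear program is cryptographically hard

Claude

*Autonomous unpublished manuscript*

**Abstract** The single-game reduction of linear programs to zero-sum games given by Adler in 2013 uses an upper bound on all basic solutions, obtained from a lower bound on the nonzero subdeterminants of the constraint matrix. For real data it was left open whether such a bound can be found in strongly polynomial time. We show that it cannot, however crude the bound is allowed to be, provided that pseudorandom functions with polynomial-size formulas exist, as they do if factoring Blum integers is hard. Under the same assumption, one cannot compute in strongly polynomial time any positive lower bound on the nonzero probabilities of the last strategy in the extreme solutions of the Dantzig game. If the functions are also pseudorandom against unit-cost real arithmetic, then polynomially many arithmetic operations do not suffice even when intermediate numbers may have any length. These results hold for matrices with three nonzero entries per column. With two nonzero entries per column, polynomially many operations do suffice to bound the subdeterminants.

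**Keywords** Linear programming · Zero-sum games · Strongly polynomial algorithms · Subdeterminants · Pseudorandom functions

## 1 Introduction

This paper is about the a priori bounds that are used to turn a linear program into a zero-sum game. Let $A\in\mathbb R^{m\times n}$ have rank $m$ and no zero column, let $b\in\mathbb R^m$, and let

$$X(A,b)=\{x\mid Ax=b,\ x\ge 0\}.$$

Following Dantzig (1951), Adler (2013) associates a symmetric game with this system. With $e$ denoting a vector of 1's, the set $G(A,b)$ of solutions of this *Dantzig game* consists of all $(x,u,y,v,t)\ge0$ satisfying

$$\begin{gathered}
Ax+eu\ge bt,\qquad e^\top Ax-u\le (e^\top b)t,\qquad A^\top(y-ev)\le 0,\\
e^\top y+v\le t,\qquad b^\top(y-ev)\ge u,\qquad e^\top x+u+e^\top y+v+t=1 .
\end{gathered}\tag{1}$$

A solution with $t>0$ yields either a point of $X(A,b)$ or a proof that there is none. A solution with $t=0$ does not settle the matter.

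At the vertices of the polytope $G(A,b)$, the positive values of $t$ are bounded away from zero. We ask whether a threshold separating them from zero can be computed from the data. We demand nothing of the threshold except that it be positive and correct.

This question is a companion of one raised in Adler (2013, Subsect. 3.1). There the case $t=0$ is excluded by adding a constraint $e^\top x\le\beta$ that retains all basic solutions. Cramer's rule provides $\beta$ once we have a positive lower bound on $\delta_{\min}(A)$, the least absolute value of a nonzero $m\times m$ subdeterminant. If the entries are known to be integers, the number 1 will do. For real entries, Adler records it as open whether any positive lower bound can be found in strongly polynomial time, and refers to Megiddo (1990) for a discussion. The later single-game reductions of Brooks and Reny (2023), von Stengel (2024), and Adler and von Stengel (2026) also need a bound, and the last of these papers again notes the difficulty with real data.

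The closest hardness results concern the quality of a bound for rational data. Khachiyan (1995) proved that extremal subdeterminants are NP-hard to approximate. Tunçel (1999) proved that the related condition number $\bar\chi(A)$, used by Vavasis and Ye (1996), is NP-hard to approximate even within a factor $2^{\mathrm{poly}(m)}$. These results do not exclude a bound that is valid but extremely poor. Indeed, for the instances they treat, such a bound can be read off from the input length.

We answer both questions in the negative, under a standard assumption of cryptography. The obstacle is not the difficulty of linear programming itself, for which a strongly polynomial algorithm has recently been announced (OpenAI 2026; see also Li et al. 2026). We do not use that work.

## 2 Problem setup and main results

An *instance* is a pair $(A,b)$ as above with $X(A,b)\ne\emptyset$. Let $D$ range over the nonsingular $m\times m$ submatrices of $A$, and define

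$$\delta_{\min}(A)=\min_D|\det D|,\qquad \beta(A,b)=1+\max_D e^\top D^{-1}b,\qquad \bar\chi(A)=\max_D\|D^{-1}A\|_2 .$$

Let $t_{\min}(A,b)$ be the least positive value of $t$ at a vertex of $G(A,b)$. Throughout, $Q$ stands for any one of the four quantities

$$1/\delta_{\min},\qquad \beta,\qquad 1/t_{\min},\qquad \bar\chi . \tag{2}$$

The *bounding problem* for $Q$ is: given an instance, output a real number that is at least $Q(A,b)$.

A *real machine* is a finite program with real registers. In one step it can load an input entry or one of the constants 0 and 1, add, subtract, multiply, divide by a nonzero number, or branch on the sign of a register. It can also toss fair coins and perform ordinary computations on bits at their usual cost. It has no rounding instruction. On binary inputs, deterministic machines of this kind decide in polynomial time exactly the class $\mathrm P^{\mathrm{PosSLP}}$ (Allender et al. 2009).

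As in Adler (2013), a real machine is *strongly polynomial* if it takes polynomially many steps in the dimensions and, on rational input, produces only numbers of length polynomial in the input length.

A *formula generator* is a randomized polynomial-time Turing machine that, given $1^\lambda$, outputs a Boolean formula $\varphi$ in $\lambda$ variables, with connectives $\wedge$ and $\neg$. The formula has at most $\ell=\ell(\lambda)$ nodes, where $\ell(\lambda)\ge\lambda$ is a polynomial. A *distinguisher* is a machine that can query a function $f:\{0,1\}^\lambda\to\{0,1\}$. Its *advantage* is

$$\Pr[\text{it accepts}\mid f=\varphi]-\Pr[\text{it accepts}\mid f\text{ is uniformly random}].$$

The generator is *pseudorandom* against a class of machines if there is no distinguisher in the class, and no constant $c$, for which the advantage is at least $\lambda^{-c}$ for all large $\lambda$.

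Naor and Reingold (2004) construct a formula generator that is pseudorandom against randomized polynomial-time Turing machines, provided that such machines cannot factor random Blum integers with non-negligible probability. Their proof uses the distinguisher only as a subroutine. Hence the same statement holds with real machines in both places.

In our main theorem, $T(n)\ge n$ is a nondecreasing function computable in $T(n)^{O(1)}$ steps.

**Theorem 1** *Let $\mathcal B$ be a real machine that, on every instance with at most three nonzero entries per column of $A$, stops within $T(n)$ steps and solves the bounding problem for $Q$ with probability at least $2/3$.*

*Then for every formula generator there are a polynomially bounded function $n(\lambda)$ and a real-machine distinguisher with the following property. For all large $\lambda$ with $T(n(\lambda))\le2^{\lambda/6}$, it takes $(\lambda\,T(n(\lambda)))^{O(1)}$ steps and has advantage at least $1/(8\ell\lambda)$.*

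*If $\mathcal B$ is strongly polynomial, the distinguisher can be taken to be a randomized polynomial-time Turing machine.*

**Corollary 2** *The following hold for each quantity in (2), even for randomized algorithms and matrices with at most three nonzero entries per column.*

(a) *If some formula generator is pseudorandom against randomized polynomial-time Turing machines, then the bounding problem has no strongly polynomial algorithm.*

(b) *If some formula generator is pseudorandom against polynomial-time real machines, then no real machine solves the bounding problem in polynomially many steps.*

(c) *If, for some $\varepsilon>0$, some formula generator is pseudorandom against real machines taking $2^{\lambda^\varepsilon}$ steps, then there is $\varepsilon'>0$ such that no real machine solves the bounding problem in $O(2^{n^{\varepsilon'}})$ steps.*

*Proof* Parts (a) and (b) follow from Theorem 1 with $T$ a polynomial. For (c), choose $c$ with $n(\lambda)\le\lambda^c$ for large $\lambda$, and take a positive rational $\varepsilon'<\min(\varepsilon,1)/c$. □

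For comparison, enumerating bases computes each quantity, or an upper bound on it, in $2^{O(n)}$ steps. For $\delta_{\min}$, $\beta$ and $\bar\chi$, the number three in (b) cannot be lowered.

**Theorem 3** *For real matrices with at most two nonzero entries per column, a deterministic real machine can compute a positive lower bound on $\delta_{\min}$, and upper bounds on $\beta$ and $\bar\chi$, in polynomially many steps.*

Theorem 3 makes no claim about the lengths of intermediate numbers.

In Sect. 3 we show that a bounding algorithm can tell the integers produced by short arithmetic programs from random integers. In Sect. 4 we turn pseudorandom formulas into short programs whose values look random, which proves Theorem 1. Section 5 proves Theorem 3.

Several ingredients are classical. The encoding of programs as determinants goes back to Valiant (1979). The analysis of a computation path through its rational functions is that of Blum et al. (1989) and Shub and Smale (1995). The use of an algorithm as a statistical test follows Razborov and Rudich (1997), and the hybrid argument is of the kind in Goldreich et al. (1986).

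The step for which we know no precedent is the construction in Subsect. 4.1. A pseudorandom formula, evaluated arithmetically at non-Boolean points, need not look random at all. This is a familiar obstacle to constructing pseudorandom polynomials, a problem posed by Aaronson and Drucker (2008). Our construction conceals the unwanted information about each formula by means of further formulas.

## 3 Reduction of an integer test to the bounding problem

### 3.1 The instances

Let $w=(w_1,\dots,w_d)$ be a list of integers and let $r\ge2$. A *$w$-program of length $r$* is a sequence $\nu_1,\dots,\nu_r$ with $\nu_1=1$ and, for each $i\ge2$,

$$\nu_i=w_k\nu_j+w_{k'}\nu_{j'}\quad\text{for some } j,j'<i \text{ and } k,k'\le d. \tag{3}$$

Let $V(w,r)$ be the set of the last terms $\nu_r$ of all such programs. If the list contains 0 and 1, a shorter program can be padded to length $r$.

Let $e_1,\dots,e_r$ be the unit vectors of $\mathbb R^r$. For $\theta\in\mathbb R$, let $A(\theta)$ have the columns

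$$e_1,\qquad \theta e_1-e_r,\qquad e_i-w_ke_j-w_{k'}e_{j'}\quad(2\le i\le r;\ j,j'<i;\ k,k'\le d), \tag{4}$$

together with their negatives, and let $b=e_1$. Each column has between one and three nonzero entries. The rank is $r$, because $A(\theta)$ contains a unit triangular submatrix. Since $b$ is a column, $X(A(\theta),b)\ne\emptyset$. The number of columns depends only on $r$ and $d$, and is $O(r^3d^2)$.

**Lemma 4** *If $\theta_0\in V(w,r)$ and $\theta\ne\theta_0$, then $Q(A(\theta),b)\ge1/|\theta-\theta_0|$.*

*Proof* Take a program $\nu=(\nu_1,\dots,\nu_r)^\top$ with $\nu_r=\theta_0$. Let $D$ have first column $\theta e_1-e_r$. For $i\ge2$, let its $i$th column be the one in (4) that corresponds to step (3). Then

$$\nu^\top D=(\theta-\theta_0,0,\dots,0).$$

Since $\nu_1=1$, replacing the first row of $D$ by $\nu^\top D$ preserves the determinant. Deleting the first row and column of $D$ leaves a unit triangular matrix. Hence $\det D=\theta-\theta_0$, which proves the claim for $1/\delta_{\min}$.

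Let $z=D^{-1}b$. Multiplying $Dz=b$ by $\nu^\top$ gives $z_1=1/(\theta-\theta_0)$. As $z$ is a column of $D^{-1}A(\theta)$, the claim for $\bar\chi$ follows.

Now replace the $i$th column of $D$ by its negative whenever $z_i<0$. We obtain a basic solution $\bar x\in X(A(\theta),b)$ with $e^\top\bar x\ge|z_1|$, which proves the claim for $\beta$.

Finally, by (1), the face of $G(A(\theta),b)$ on which $u$, $y$ and $v$ vanish is

$$\{(x,t)\ge0\mid A(\theta)x=bt,\ e^\top x+t=1\}.$$

The point $(\bar x,1)/(1+e^\top\bar x)$ is a vertex of this face, because the columns in the support of $\bar x$ are linearly independent. Thus $1/t_{\min}\ge1+e^\top\bar x$. □

### 3.2 The test

Fix $w$ and $r$, let $n$ be the number of columns of $A(\theta)$, and let $T=T(n)$. We regard the coin tosses of $\mathcal B$ as a string of $T$ bits chosen in advance.

The entries of $A(\theta)$ are integer polynomials in $\theta$ of degree at most one. Along a computation path, write each loaded or computed number as $P(\theta)/R(\theta)$, applying the rules for fractions without cancellation. The integer polynomials $P$ and $R$ have degree at most $2^T$. Since $\mathcal B$ never divides by zero, $R(\theta)\ne0$ at each $\theta$ that follows the path.

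Given the coins, call $\theta$ *singular* if some number in the run on $(A(\theta),b)$ has $P(\theta)=0$ although $P$ is not the zero polynomial.

**Lemma 5** (a) *For each coin string, at most $T6^T$ real numbers are singular.*

(b) *Each $\theta_0\in V(w,r)$ is singular for at least $2/3$ of the coin strings.*

*Proof* (a) There are at most $3^T$ paths, each with at most $T$ numbers. Each nonzero numerator has at most $2^T$ roots.

(b) Take a coin string for which $\theta_0$ is not singular. Each rational function in the run either vanishes identically or is nonzero at $\theta_0$. So all of them keep their signs near $\theta_0$. Therefore all $\theta$ near $\theta_0$ follow the same path, and the output is continuous at $\theta_0$.

There are finitely many such coin strings. Hence there are a neighborhood of $\theta_0$ and a constant $C$ such that all their outputs are at most $C$ throughout the neighborhood. Choose $\theta\ne\theta_0$ in it with $1/|\theta-\theta_0|>C$. By Lemma 4, all these strings give a wrong answer on $(A(\theta),b)$. So they form at most $1/3$ of all strings. □

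**Proposition 6** *There is a randomized test that takes $w$, $r$ and an integer $\theta$, and has the following properties.*

(a) *It accepts each $\theta\in V(w,r)$ with probability at least $3/5$.*

(b) *If $\theta$ is uniform on a set of $N$ integers, it accepts with probability at most $T6^T/N$.*

(c) *It runs on a real machine in time polynomial in $T$ and the binary length of its input. If $\mathcal B$ is strongly polynomial, it runs in polynomial time on a Turing machine.*

*Proof* Run $\mathcal B$ on $(A(\theta),b)$ and record its operations. The record gives a division-free circuit with $O(T)$ operations for each numerator $P$, with the entries of $w$ as constants.

For each number in the run that equals zero, apply to $P$ the randomized identity test of Schwartz (1980), which evaluates the circuit at a random integer modulo a random number. That test takes polynomial time on a Turing machine, never declares the zero polynomial nonzero, and can be made to detect a nonzero polynomial with probability at least $9/10$. Accept if one of these polynomials is declared nonzero.

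We accept only when $\theta$ is singular, and then with probability at least $9/10$. So (a) and (b) follow from Lemma 5. For (c), note that a strongly polynomial machine can be simulated in polynomial time on integer input. □

## 4 From pseudorandom formulas to pseudorandom integers

We want an integer that has far more than $T$ binary digits, that looks random, and that is the value of a program whose length does not depend on $T$. We shall prescribe its residues modulo many primes.

One formula can supply the residues for a block of primes, but the integer it produces is much longer than the product of that block. Its residues modulo the remaining primes may therefore reveal the formula. We conceal them with new formulas, using blocks that shrink just fast enough to keep the total length under control.

### 4.1 The construction

Fix a formula generator. Let $\lambda\ge5$, let $\ell=\ell(\lambda)$, and let $K$ be an integer with

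$$2\ell\lambda\le K\le2^{\lambda/5}. \tag{5}$$

Let $M$ be the product of the first $K$ primes. Then $M\ge2^K$, and each of these primes is less than $K^2\le2^{2\lambda/5}$.

We group the primes, in increasing order, into blocks $S_1,S_2,\dots$. Write $W_j$ for the product of the primes in $S_j$, and let $Z_j=W_1\cdots W_{j-1}$, so that $Z_1=1$. As long as $M/Z_j\ge2^{2\ell\lambda}$, let $S_j$ be the longest run of the next unused primes for which

$$Z_jW_j^{\ell}\le M. \tag{6}$$

Let $J$ be the number of blocks, and let $Z=Z_{J+1}$. The stopping rule gives

$$M/Z<2^{2\ell\lambda}. \tag{7}$$

**Lemma 7** *The blocks are nonempty, and $1\le J\le2\ell\lambda$.*

*Proof* By (5), $M\ge2^{2\ell\lambda}$, so $J\ge1$. Suppose $N_j=M/Z_j\ge2^{2\ell\lambda}$. Each of the primes is then at most $N_j^{1/(2\ell)}$, so $S_j$ is nonempty. By (6), $S_j$ does not exhaust the primes. Its maximality therefore gives $W_jN_j^{1/(2\ell)}>N_j^{1/\ell}$, and so

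$$\log_2N_{j+1}\le\Big(1-\frac1{2\ell}\Big)\log_2N_j .$$

Since $\log_2N_1\le K\lambda\le2^\lambda$ and $\log_2N_J\ge1$, we get $J\le1+2\ell\lambda\ln2\le2\ell\lambda$. □

For a prime $p$ dividing $M$ and $0\le i<\lambda$, let $\langle p,i\rangle\in\{0,1\}^\lambda$ be the string with $p$ in its first $\lfloor\lambda/2\rfloor$ bits and $i$ in the others. These strings are distinct. For $f:\{0,1\}^\lambda\to\{0,1\}$, put

$$f[p]=\sum_{i=0}^{\lambda-1}2^if(\langle p,i\rangle).$$

By the Chinese Remainder Theorem, there are vectors $c_{ji}\in\{0,\dots,W_j-1\}^\lambda$ such that, coordinatewise,

$$c_{ji}\equiv\langle p,i\rangle\pmod p\qquad\text{for all }p\in S_j. \tag{8}$$

For a formula $\varphi$, let $\hat\varphi$ be the integer polynomial obtained by reading $\neg g$ as $1-g$ and $g\wedge g'$ as $gg'$. It agrees with $\varphi$ on $\{0,1\}^\lambda$. By induction on the formula, if $\varphi$ has at most $\ell$ nodes and its arguments have absolute value at most $W\ge1$, then $|\hat\varphi|\le(2W)^\ell$.

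Draw independent formulas $\varphi_1,\dots,\varphi_J$ from the generator, and an independent uniform $\rho\in\{0,\dots,2^{4\ell\lambda}-1\}$. Define

$$F_j=\sum_{i=0}^{\lambda-1}2^i\hat\varphi_j(c_{ji}),\qquad \sigma_j=\sum_{k=1}^jZ_kF_k,\qquad \theta^*=\sigma_J+Z\rho, \tag{9}$$

with $\sigma_0=0$. By (8),

$$F_j\equiv\varphi_j[p]\pmod p\qquad\text{for all }p\in S_j. \tag{10}$$

Let $w$ list $0,1,-1,2$, the numbers $Z_1,\dots,Z_{J+1}$, and all coordinates of the vectors $c_{ji}$. These are at most $5+J+J\lambda^2\le3\ell\lambda^3$ integers, and we pad the list with zeros. Set

$$d=3\ell\lambda^3,\qquad r=3\ell^2\lambda^2. \tag{11}$$

Note that $w$ does not depend on the formulas or on $\rho$, and that $d$ and $r$ do not depend on $K$.

**Proposition 8** (a) *For every choice of the formulas and of $\rho$, we have $\theta^*\in V(w,r)$.*

(b) *The statistical distance between $\theta^*$ and $(\sigma_J\bmod Z)+Z\rho$ is at most $2^{-\ell\lambda}$.*

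*Proof* (a) Let $\nu$ be a term of a $w$-program and let $\varphi$ have $s$ nodes. We claim that $\nu\hat\varphi(c_{ji})$ can be obtained in at most $s$ further steps.

- A variable takes one step.
- For $\neg g$, compute $\nu\hat g$ and subtract it from $\nu$.
- For $g\wedge g'$, compute $\nu\hat g$ and then apply the claim to this new term and $g'$.

Starting from $\nu_1=1$ and using Horner's rule, each $F_j$ thus takes at most $\lambda(\ell+1)$ steps. The number $\rho$ takes $4\ell\lambda$ steps, and combining the results as in (9) takes $J$ steps. By Lemma 7 and $\ell\ge\lambda\ge5$, the length is at most

$$1+J\lambda(\ell+1)+4\ell\lambda+J\le3\ell^2\lambda^2 .$$

(b) We have $|F_j|\le2^\lambda(2W_j)^\ell$, so (6) gives $|Z_jF_j|\le2^{\lambda+\ell}M$. By (7),

$$|\sigma_J|/Z\le J\,2^{\lambda+\ell}\,2^{2\ell\lambda}\le2^{3\ell\lambda}.$$

Now $\theta^*=(\sigma_J\bmod Z)+Z(\rho+\lfloor\sigma_J/Z\rfloor)$. For fixed formulas, shifting $\rho$ by an integer of absolute value at most $2^{3\ell\lambda}$ changes its distribution by at most $2^{3\ell\lambda}/2^{4\ell\lambda}$. □

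### 4.2 The distinguisher

*Proof of Theorem 1* Let $n(\lambda)$ be the number of columns of $A(\theta)$ for the values of $d$ and $r$ in (11). It is polynomially bounded. Put

$$T=T(n(\lambda)),\qquad K=4T+2\ell\lambda .$$

If $\lambda$ is large and $T\le2^{\lambda/6}$, then (5) holds. We use the blocks and the list $w$ of Subsect. 4.1, and the test of Proposition 6 for this $w$ and $r$.

A uniform $\lambda$-bit integer, reduced modulo $p$, is within statistical distance $p/2^\lambda$ of uniform. So independent such integers, reduced modulo any of our primes, are jointly within

$$\epsilon=K^3/2^\lambda\le2^{-2\lambda/5}$$

of independent uniform residues.

For $0\le j\le J$, define a random $\xi_j\in\{0,\dots,Z-1\}$ by two conditions:

(i) $\xi_j\equiv\sigma_j\pmod{Z_{j+1}}$.

(ii) Modulo each prime in $S_{j+1}\cup\dots\cup S_J$, the number $\xi_j$ is congruent to a fresh uniform $\lambda$-bit integer.

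Let $\pi_j$ be the probability that the test accepts $\xi_j+Z\rho$. Since $\xi_J=\sigma_J\bmod Z$, Propositions 6(a) and 8 give

$$\pi_J\ge3/5-2^{-\ell\lambda}. \tag{12}$$

The number $\xi_0+Z\rho$ is within $\epsilon$ of uniform on a set of $Z2^{4\ell\lambda}$ integers. By (7), this is at least $M\ge2^K$. Since $T6^T\le2^{4T}$, Proposition 6(b) gives

$$\pi_0\le2^{-2\ell\lambda}+\epsilon. \tag{13}$$

Let $J'$ be the power of two with $J\le J'<2J$. Given access to $f$, the distinguisher proceeds as follows.

1. Choose $j$ uniformly from $\{1,\dots,J'\}$, and reject if $j>J$.
2. Draw $\varphi_1,\dots,\varphi_{j-1}$ from the generator, and compute $\sigma_{j-1}$.
3. Compute $\xi\in\{0,\dots,Z-1\}$ such that $\xi\equiv\sigma_{j-1}\pmod{Z_j}$ and
$$\xi\equiv\sigma_{j-1}+Z_jf[p]\pmod p\qquad\text{for }p\in S_j .$$
For the primes in later blocks, choose the residues as in (ii).
4. Draw $\rho$, run the test on $\xi+Z\rho$, and return its answer.

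Fix $j\le J$. If $f$ is a formula from the generator, call it $\varphi_j$. Then (9) and (10) show that $\xi$ has exactly the distribution of $\xi_j$. Only the Boolean values of $\varphi_j$ were needed for this; the integer $F_j$ was never computed.

If $f$ is uniformly random, the numbers $f[p]$ are independent uniform $\lambda$-bit integers. Moreover, $Z_j$ is invertible modulo each $p\in S_j$. So, conditionally on $\varphi_1,\dots,\varphi_{j-1}$, the residues of $\xi$ on $S_j$ are within $\epsilon$ of uniform, as are those of $\xi_{j-1}$. All other residues of $\xi$ and $\xi_{j-1}$ are generated in the same way. Hence the distinguisher accepts with probability at most $\pi_{j-1}+2\epsilon$.

Summing over $j$ and using (12), (13) and Lemma 7, we find that for large $\lambda$ the advantage is at least

$$\frac{\pi_J-\pi_0-2J\epsilon}{J'}\ \ge\ \frac1{2J'}\ \ge\ \frac1{8\ell\lambda}.$$

All integers formed outside the test have length polynomial in $K$ and $\lambda$, and are computed in polynomially many bit operations. The claims about the running time now follow from Proposition 6(c). □

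*Remark* The distinguisher runs $\mathcal B$ only on integer matrices, and the nearby $\theta$ in Lemma 5 can be taken rational. So Theorem 1 remains true if $\mathcal B$ is required to work only on rational data, as long as each entry is handed to it as a real number and not as a numerator and a denominator.

*Remark* An unconditional form of Corollary 2(b) for $\delta_{\min}$ would separate P from NP over the ordered reals, for machines without constants. If these classes coincide, the corresponding polynomial hierarchy collapses, and a basis attaining $\delta_{\min}$ can be found by prefix search.

*Remark* Our results concern bounds that hold for all basic solutions. A single-game reduction only needs a bound that retains one solution, and we do not rule out finding such a bound, or a reduction, by other means.

## 5 Matrices with two nonzero entries per column

For these matrices, subdeterminants factor into binomials, and lattice reduction applies. The next lemma is a multiplicative adaptation of the method of Frank and Tardos (1987). For a positive vector $a$ and an integer vector $s$, write $a^s=\prod_ia_i^{s_i}$. Norms in this section are Euclidean.

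**Lemma 9** *Given a positive $a\in\mathbb R^N$, a real machine can compute in $N^{O(1)}$ steps a number $\eta\in(0,1]$ such that $|a^s-1|\ge\eta$ for all $s\in\{-1,0,1\}^N$ with $a^s\ne1$.*

*Proof* Put $\Gamma=2^N$, $C=N\Gamma^N$ and $H=2C\Gamma$. Suppose $u_1,\dots,u_k\in\mathbb Z^N$ are linearly independent and have norm at most $\Gamma$. Their Gram determinant is at least 1, so each is at distance at least $\Gamma^{1-k}$ from the span of the others. Consequently,

$$\Big\|\sum_i\gamma_iu_i\Big\|\le\Gamma\quad\Longrightarrow\quad\sum_i|\gamma_i|\le C. \tag{14}$$

We maintain such vectors and a number $\eta$, with the invariant that every $s\in\{-1,0,1\}^N$ either lies in the lattice $L$ generated by the $u_i$ or satisfies $|a^s-1|\ge\eta$. We begin with the unit vectors and $\eta=1$. If $a^{u_i}=1$ for all $i$, which includes the case $k=0$, we return $\eta$.

Otherwise let $Y>1$ be the largest of the numbers $a^{u_i}$ and $a^{-u_i}$. By bisection, find the largest integer $q_i$ with $Y^{q_i}\le(a^{u_i})^{2CH}$. We have $|q_i|\le2CH$. All exponents have $O(N^2)$ bits, so the powers are computed by repeated squaring. Define a linear function $h$ on $L$ by $h(u_i)=q_i/(2C)$. By (14),

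$$\Big|h(z)-H\frac{\log a^z}{\log Y}\Big|\le\frac12\qquad\text{for }z\in L\text{ with }\|z\|\le\Gamma. \tag{15}$$

Also, $|h(u_i)|=H$ for an index $i$ at which $Y$ is attained.

Apply the algorithm of Lenstra et al. (1982) to the rational lattice $\{(z,h(z))\mid z\in L\}$. In polynomial time it gives a basis $g_1,\dots,g_k$ whose Gram–Schmidt vectors satisfy $\|g_j\|\le2^{(i-1)/2}\|g_i^*\|$ for $j\le i$.

Let $k'$ be the last index with $\|g_{k'}^*\|\le\sqrt{N+1}$, or 0 if there is none. Then $g_1,\dots,g_{k'}$ have norm at most $\Gamma$, and every lattice vector of norm at most $\sqrt{N+1}$ is an integer combination of them. Write $g_j=(u_j',h(u_j'))$. We replace the old vectors by $u_1',\dots,u_{k'}'$.

We claim that $k'<k$. Otherwise the $u_j'$ form a basis of $L$ with $|h(u_j')|\le\Gamma$. Applying (14) to this basis gives $|h(u_i)|\le C\Gamma<H$ for every $i$, a contradiction.

If $s\in\{-1,0,1\}^N$ lies in $L$ but not in the new lattice, then $|h(s)|>1$. By (15), $|\log a^s|\ge(\log Y)/(2H)$, and so

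$$|a^s-1|\ge1-Y^{-1/(2H)}\ge\frac{1-1/Y}{2H}.$$

The last inequality holds because $1-Y^{-\tau}$ is concave in $\tau$. Replacing $\eta$ by the smaller of $\eta$ and $(1-1/Y)/(2H)$ restores the invariant. There are at most $N$ rounds. □

*Proof of Theorem 3* Let $a$ list the absolute values of the nonzero entries of $A$, and let $\eta$ be given by Lemma 9.

Take a nonsingular $m\times m$ submatrix $D$, and permute its columns so that its diagonal entries are nonzero. Each column then has at most one nonzero entry off the diagonal. These entries define a directed graph of out-degree at most one, whose cycles are disjoint. Expanding the determinant gives

$$\det D=\prod_{i=1}^mD_{ii}\ \prod_{\text{cycles}}(1\pm a^s),$$

where each cycle has its own sign and its own $s\in\{-1,0,1\}^N$. Every factor $1\pm a^s$ is nonzero, and so has absolute value at least $\eta$. Therefore

$$\delta_{\min}(A)\ge\big(\eta\min\{1,a_1,\dots,a_N\}\big)^m .$$

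If $\alpha$ is the largest absolute value of an entry of $(A\ b)$, every $m\times m$ subdeterminant of $(A\ b)$ has absolute value at most $(m\alpha)^m$. Cramer's rule gives $\beta\le1+m(m\alpha)^m/\delta_{\min}$ and $\bar\chi\le n(m\alpha)^m/\delta_{\min}$, which completes the proof. □

## References

Aaronson S, Drucker A (2008) Arithmetic natural proofs theory is sought. Blog post, Shtetl-Optimized

Adler I (2013) The equivalence of linear programs and zero-sum games. Int J Game Theory 42:165–177

Adler I, von Stengel B (2026) Simplified equivalence of linear programming and zero-sum games. arXiv:2612.00930

Allender E, Bürgisser P, Kjeldgaard-Pedersen J, Miltersen PB (2009) On the complexity of numerical analysis. SIAM J Comput 38:1987–2006

Blum L, Shub M, Smale S (1989) On a theory of computation and complexity over the real numbers. Bull Am Math Soc 21:1–46

Brooks B, Reny PJ (2023) A canonical game, 75 years in the making, showing the equivalence of matrix games and linear programming. Econ Theory Bull 11:171–180

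Dantzig GB (1951) A proof of the equivalence of the programming problem and the game problem. In: Koopmans TC (ed) Activity analysis of production and allocation. Wiley, New York, pp 330–335

Frank A, Tardos É (1987) An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7:49–65

Goldreich O, Goldwasser S, Micali S (1986) How to construct random functions. J ACM 33:792–807

Khachiyan L (1995) On the complexity of approximating extremal determinants in matrices. J Complex 11:138–153

Lenstra AK, Lenstra HW, Lovász L (1982) Factoring polynomials with rational coefficients. Math Ann 261:515–534

Li Y, Tang J, Fang C (2026) Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390

Megiddo N (1990) On solving the linear programming problem approximately. Contemp Math 114:35–50

Naor M, Reingold O (2004) Number-theoretic constructions of efficient pseudo-random functions. J ACM 51:231–262

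OpenAI (2026) Strongly polynomial linear programming. Unreviewed preprint, November 24, github.com/openai/math

Razborov AA, Rudich S (1997) Natural proofs. J Comput Syst Sci 55:24–35

Schwartz JT (1980) Fast probabilistic algorithms for verification of polynomial identities. J ACM 27:701–717

Shub M, Smale S (1995) On the intractability of Hilbert's Nullstellensatz and an algebraic version of "NP ≠ P?". Duke Math J 81:47–54

Tunçel L (1999) Approximating the complexity measure of Vavasis–Ye algorithm is NP-hard. Math Program 86:219–223

Valiant LG (1979) Completeness classes in algebra. In: Proceedings of the 11th ACM symposium on theory of computing, pp 249–261

Vavasis SA, Ye Y (1996) A primal-dual interior point method whose running time depends only on the constraint matrix. Math Program 74:79–120

von Stengel B (2024) Zero-sum games and linear programming duality. Math Oper Res 49:1091–1108
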